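# A DIRECT PROOF OF SOLVABILITY FOR THE TENSOR QUADRATIC EIGENVALUE COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Du and Zhang proved that a tensor quadratic eigenvalue complementarity problem has a positive and a negative eigenvalue whenever its leading tensor is strictly copositive and its constant tensor is not an $S_0$-tensor. Their proof linearizes the problem in twice the dimension and then invokes an existence theorem for the linearized problem. We derive the full result in a few lines from Brouwer's fixed point theorem, with no linearization and no earlier existence theorem for eigenvalues.

**Key words:** *tensor quadratic eigenvalue complementarity problem, strictly copositive tensor, $S_0$-tensor, Brouwer's fixed point theorem*

**Mathematics Subject Classification:** *15A18, 15A69, 90C33*

---

## 1 Introduction

For matrices $A,B,C\in\mathbb{R}^{n\times n}$, the quadratic eigenvalue complementarity problem (QEiCP) asks for $\lambda\in\mathbb{R}$ and $x\in\mathbb{R}^n\setminus\{0\}$ with

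$$
\omega=(\lambda^2A+\lambda B+C)x\ge 0,\qquad x\ge 0,\qquad x^T\omega=0. \tag{1.1}
$$

The case $A=O$ is the eigenvalue complementarity problem (EiCP) [6]. Seeger [11] introduced QEiCP and proved its solvability under co-regularity and co-hyperbolicity assumptions. Brás, Iusem and Júdice [2] proved solvability when $A$ is strictly copositive and $C$ is not an $S_0$-matrix, by reducing (1.1) to EiCPs of dimension $2n$. More general cones are treated in [1].

Li, Du and Zhang [8] carried the problem and this reduction over to tensors, and we keep their notation. Let $m\ge2$, and let $\mathbb{R}^{[m,n]}$ be the space of real tensors of order $m$ and dimension $n$. For $\mathcal{A}=(a_{i_1\ldots i_m})\in\mathbb{R}^{[m,n]}$ and $x\in\mathbb{R}^n$, write

$$
(\mathcal{A}x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},\qquad \mathcal{A}x^m=x^T(\mathcal{A}x^{m-1}).
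$$

The coordinate vectors of $\mathbb{R}^n$ are $e_1,\ldots,e_n$, and $\mathbf{1}_n$ is their sum. For $\mathcal{A},\mathcal{B},\mathcal{C}\in\mathbb{R}^{[m,n]}$, the tensor quadratic eigenvalue complementarity problem TQEiCP$(\mathcal{A},\mathcal{B},\mathcal{C})$ is the following system in $(\lambda,x)\in\mathbb{R}\times\mathbb{R}^n$:

$$
\begin{cases}
\omega=(\lambda^2\mathcal{A}+\lambda\mathcal{B}+\mathcal{C})x^{m-1},\\
\omega\ge0,\quad x\ge0,\\
x^T\omega=0,\\
\mathbf{1}_n^Tx=1.
\end{cases} \tag{1.2}
$$

The main theorem of [8] states that, if $\mathcal{A}$ is strictly copositive and $\mathcal{C}$ is not an $S_0$-tensor, then (1.2) has a solution with $\lambda>0$ and a solution with $\lambda<0$. The tensor $\mathcal{B}$ is arbitrary, and no symmetry is assumed.

We prove this theorem directly. A single vector $z\ge0$ with $1\le\mathbf{1}_n^Tz\le2$ carries both unknowns: its direction is $x$, and its coordinate sum determines $\lambda\in[0,\infty]$. Brouwer's theorem supplies a fixed point $z$. The hypothesis on $\mathcal{C}$ excludes $\lambda=0$, the hypothesis on $\mathcal{A}$ excludes $\lambda=\infty$, and in the remaining case $z$ gives a solution.

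Section 2 contains the definitions and describes the earlier proof and the sources of our tools. Section 3 contains the whole new proof. Section 4 gives an extension and a remark, neither of which is needed for that proof, and Section 5 concludes.

## 2 Preliminaries

The hypotheses involve two classes of tensors.

**Definition 2.1.** We call $\mathcal{A}\in\mathbb{R}^{[m,n]}$ *strictly copositive* if every nonzero $x\ge0$ satisfies $\mathcal{A}x^m>0$.

**Definition 2.2.** We call $\mathcal{C}\in\mathbb{R}^{[m,n]}$ an *$S_0$-tensor* if some nonzero $x\ge0$ satisfies $\mathcal{C}x^{m-1}\ge0$.

The proof in [8] builds three auxiliary tensors in $\mathbb{R}^{[m,2n]}$, which define two problems that are linear in $\lambda$. These are solvable by a theorem of Ling, He and Qi [9], which is in turn proved by applying Ky Fan's inequality to a function built from a Rayleigh quotient. One must then show that zero is an eigenvalue of neither problem [8, Lemma 3.6]. One must also show that their eigenvectors have the form $(\lambda^{1/(m-1)}x,x)$ and yield solutions of (1.2) [8, Proposition 3.3]. All earlier proofs that we know, including those for matrices, pass through such a linearization.

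We use none of these results. We need only two textbook facts about a nonempty compact convex set $K\subset\mathbb{R}^n$; see, e.g., [4].

- **Brouwer's theorem.** Every continuous map $K\to K$ has a fixed point.
- **Projection.** The Euclidean nearest-point map $P_K:\mathbb{R}^n\to K$ is continuous, and

$$
(y-P_K(u))^T(P_K(u)-u)\ge0\qquad\text{for all }u\in\mathbb{R}^n,\ y\in K. \tag{2.1}
$$

The devices used in Section 3 are classical. Inequality (3.3) is an instance of the Hartman–Stampacchia theorem [5], and we include its standard proof by projection. Variational inequalities on the simplex were used for EiCP in [6]. Truncating the orthant and showing that the truncation is inactive is a standard technique in complementarity theory [4, 10]. Opposite conditions on the two faces of a conical shell are the pattern of Krasnosel'skii's cone fixed point theorem, which Kwong [7] deduced from the Brouwer–Schauder theorem. Writing an eigenvalue in homogeneous coordinates is also standard [3]. Our contribution is the choice (3.1)–(3.2), under which the two hypotheses of the theorem are themselves the required boundary conditions.

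## 3 The Solvability of TQEiCP

Consider the nonempty compact convex set

$$
K=\{z\in\mathbb{R}^n:\ z\ge0,\ 1\le\mathbf{1}_n^Tz\le2\},
$$

which does not contain $0$. With each $z\in K$ associate

$$
t=\mathbf{1}_n^Tz-1,\qquad s=1-t,\qquad x=\frac{z}{1+t}. \tag{3.1}
$$

Thus $s,t\in[0,1]$, $x\ge0$ and $\mathbf{1}_n^Tx=1$. Given $\mathcal{A},\mathcal{B},\mathcal{C}\in\mathbb{R}^{[m,n]}$, define the polynomial map

$$
F(z)=(t^2\mathcal{A}+ts\,\mathcal{B}+s^2\mathcal{C})z^{m-1}. \tag{3.2}
$$

The scalar case shows the purpose of this map.

**Example 3.1.** For $n=1$ the tensors are numbers $a,b,c$, and the hypotheses read $a>0>c$. Here $K=[1,2]$, $F(1)=c<0$ and $F(2)=2^{m-1}a>0$. So $F$ vanishes at an interior point, and there $t/s$ is a positive root of $a\lambda^2+b\lambda+c$.

For general $n$, Brouwer's theorem takes the place of the intermediate value theorem.

**Proposition 3.2.** *There is a point $z\in K$ at which, in the notation* (3.1),

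$$
sF(z)\ge0\qquad\text{and}\qquad t\,x^TF(z)\le0.
$$

*Proof.* By Brouwer's theorem, the map $z\mapsto P_K(z-F(z))$ has a fixed point $z\in K$. Taking $u=z-F(z)$ in (2.1) gives

$$
(y-z)^TF(z)\ge0\qquad\text{for all }y\in K. \tag{3.3}
$$

The points $z+se_i$ $(1\le i\le n)$ and $z-tx=x$ are nonnegative and have coordinate sums $2$ and $1$, respectively, so they lie in $K$. Substituting them for $y$ gives the two inequalities. □

The main theorem [8, Theorem 3.7] now follows.

**Theorem 3.3.** *Let $\mathcal{A},\mathcal{B},\mathcal{C}\in\mathbb{R}^{[m,n]}$, where $\mathcal{A}$ is strictly copositive and $\mathcal{C}$ is not an $S_0$-tensor. Then* (1.2) *has a solution with $\lambda>0$ and a solution with $\lambda<0$.*

*Proof.* Take $z$ from Proposition 3.2.

If $t=0$, then $s=1$ and $\mathcal{C}z^{m-1}=F(z)\ge0$, which is impossible because $\mathcal{C}$ is not an $S_0$-tensor.

If $s=0$, then $t=1$ and $\mathcal{A}z^m=2x^TF(z)\le0$, which is impossible because $\mathcal{A}$ is strictly copositive.

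Hence $s,t>0$, so $F(z)\ge0$ and $x^TF(z)\le0$. Since $x\ge0$, this forces $x^TF(z)=0$. Put $\lambda=t/s>0$. Then

$$
(\lambda^2\mathcal{A}+\lambda\mathcal{B}+\mathcal{C})x^{m-1}=\frac{F(z)}{s^2(1+t)^{m-1}},
$$

so $(\lambda,x)$ solves (1.2).

The same argument gives a solution $(\mu,x')$ of TQEiCP$(\mathcal{A},-\mathcal{B},\mathcal{C})$ with $\mu>0$, and then $(-\mu,x')$ solves (1.2). □

## 4 An Extension and a Remark

Since nothing was linearized, the argument applies to any degree in $\lambda$. It also allows a weaker hypothesis on $\mathcal{A}$. A tensor $\mathcal{A}$ is *strictly semi-positive* (see [12]) if, for every nonzero $x\ge0$, there is an index $i$ with $x_i(\mathcal{A}x^{m-1})_i>0$. Strictly copositive tensors have this property, because these $n$ numbers add up to $\mathcal{A}x^m$. The converse fails for the matrix with rows $(1,-3)$ and $(0,1)$.

**Theorem 4.1.** *Let $k\ge1$ and*

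$$
\mathcal{Q}(\lambda)=\lambda^k\mathcal{A}+\sum_{j=1}^{k-1}\lambda^j\mathcal{B}_j+\mathcal{C},
$$

*where all coefficients lie in $\mathbb{R}^{[m,n]}$, $\mathcal{A}$ is strictly semi-positive and $\mathcal{C}$ is not an $S_0$-tensor. Then the system*

$$
x\ge0,\qquad \mathcal{Q}(\lambda)x^{m-1}\ge0,\qquad \mathcal{Q}(\lambda)x^m=0,\qquad \mathbf{1}_n^Tx=1
$$

*has a solution with $\lambda>0$. If $k$ is even, it also has a solution with $\lambda<0$.*

*Proof.* The proof of Proposition 3.2 uses only the continuity of $F$. Apply it to

$$
F(z)=\Big(t^k\mathcal{A}+\sum_{j=1}^{k-1}t^js^{k-j}\mathcal{B}_j+s^k\mathcal{C}\Big)z^{m-1}.
$$

The case $t=0$ is excluded as before. If $s=0$, then $\mathbf{1}_n^Tz=2$, so $y=z-\tfrac12z_ie_i\in K$ for every $i$. By (3.3), $z_i(\mathcal{A}z^{m-1})_i\le0$ for every $i$, contrary to strict semi-positivity.

Hence $s,t>0$, and again $F(z)\ge0$ and $x^TF(z)=0$. Since $F(z)=s^k(1+t)^{m-1}\mathcal{Q}(t/s)x^{m-1}$, the pair $(t/s,x)$ is a solution. For even $k$, the same result applies to $\mathcal{Q}(-\lambda)$, whose leading and constant tensors are still $\mathcal{A}$ and $\mathcal{C}$. □

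**Remark 4.2.** The earlier proof also rests on a fixed point principle, through Ky Fan's inequality. This is to be expected, because Theorem 3.3, taken over all orders $m$, implies Brouwer's theorem for the simplex $\Delta=\{x\ge0:\mathbf{1}_n^Tx=1\}$.

To see this, let $f:\Delta\to\Delta$ be continuous. Its Bernstein polynomials

$$
f_d(x)=\sum_{i_1,\ldots,i_d=1}^n f\Big(\frac{e_{i_1}+\cdots+e_{i_d}}{d}\Big)x_{i_1}\cdots x_{i_d}
$$

map $\Delta$ into $\Delta$ and converge to $f$ uniformly on $\Delta$. Take $m=d+1$ and $\mathcal{B}=0$, and choose $\mathcal{A},\mathcal{C}$ with

$$
\mathcal{A}x^{m-1}=(\mathbf{1}_n^Tx)^{d-1}x,\qquad \mathcal{C}x^{m-1}=-f_d(x).
$$

For nonzero $x\ge0$ we have $\mathcal{A}x^m>0$ and $\mathbf{1}_n^T\mathcal{C}x^{m-1}<0$. So Theorem 3.3 gives $\lambda$ and $x\in\Delta$ with $\omega=\lambda^2x-f_d(x)\ge0$ and $x^T\omega=0$. If $x_i>0$, then $\omega_i=0$. If $x_i=0$, then $0\le\omega_i=-(f_d(x))_i\le0$. Thus $\omega=0$, and summing coordinates gives $\lambda^2=1$, so $f_d(x)=x$. As $d\to\infty$, a subsequence of these points converges to a fixed point of $f$.

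## 5 Conclusions

When $\mathcal{A}$ is strictly copositive and $\mathcal{C}$ is not an $S_0$-tensor, a positive eigenvalue of TQEiCP$(\mathcal{A},\mathcal{B},\mathcal{C})$ comes from one Brouwer fixed point in $\mathbb{R}^n$ and two substitutions in the resulting inequality. Changing the sign of $\mathcal{B}$ gives a negative eigenvalue. The auxiliary tensors, the correspondence between solution sets and the existence theorem for the linearized problem are no longer needed. With the same hypothesis on $\mathcal{C}$ and a strictly semi-positive leading tensor, the argument gives a positive eigenvalue in every degree $k\ge1$, and a negative one when $k$ is even.

## References

[1] C.P. Brás, M. Fukushima, A.N. Iusem and J.J. Júdice, On the quadratic eigenvalue complementarity problem over a general convex cone, *Appl. Math. Comput.* 271 (2015) 594–608.

[2] C.P. Brás, A.N. Iusem and J.J. Júdice, On the quadratic eigenvalue complementarity problem, *J. Global Optim.* 66 (2016) 153–171.

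[3] J.-P. Dedieu and F. Tisseur, Perturbation theory for homogeneous polynomial eigenvalue problems, *Linear Algebra Appl.* 358 (2003) 71–94.

[4] F. Facchinei and J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[5] P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations, *Acta Math.* 115 (1966) 271–310.

[6] J.J. Júdice, H.D. Sherali and I.M. Ribeiro, The eigenvalue complementarity problem, *Comput. Optim. Appl.* 37 (2007) 139–156.

[7] M.K. Kwong, On Krasnoselskii's cone fixed point theorem, *Fixed Point Theory Appl.* 2008 (2008), Article ID 164537.

[8] Y. Li, S. Du and L. Zhang, Tensor quadratic eigenvalue complementarity problem, *Pac. J. Optim.* 17 (2021) 251–268.

[9] C. Ling, H.J. He and L. Qi, On the cone eigenvalue complementarity problem for higher-order tensors, *Comput. Optim. Appl.* 63 (2016) 143–168.

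[10] J.J. Moré, Coercivity conditions in nonlinear complementarity problems, *SIAM Rev.* 16 (1974) 1–16.

[11] A. Seeger, Quadratic eigenvalue problems under conic constraints, *SIAM J. Matrix Anal. Appl.* 32 (2011) 700–721.

[12] Y. Song and L. Qi, Tensor complementarity problem and semi-positive tensors, *J. Optim. Theory Appl.* 169 (2016) 1069–1078.
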